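\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\OPT}{OPT}

\title{Probabilistic Ratio-Cut Rounding with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Ratio-Cut (PRCut) learns soft cluster assignments by minimizing a sum of expected cuts divided by expected sizes. Its guarantee is that independently sampled labels have expected ratio-cut at most $e^2$ times this loss, although some sampled clusters may be empty. We determine the best constant that any rounding to exactly $k$ nonempty clusters can achieve, in terms of the overlap $\kappa$ between the soft clusters. For $\kappa\le 1/4$, drawing one anchor per cluster before sampling the other labels achieves $2/(1+\sqrt{1-4\kappa})$, for all $k$ and all vertex sizes. No smaller constant is valid, and for $\kappa>1/4$ no finite constant is. For balanced assignments of $n\ge4k$ points, the constant is at most $1+k/(n-3k)$. With no assumption on the overlap, we obtain $9/4$ for the ratio-cut when every expected cluster size is at least one, and the optimal constant $2$ for the normalized cut.
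\end{abstract}

\section{INTRODUCTION}

A clustering network outputs probabilities, while a graph cut is a function of a partition. A training loss is therefore useful as a proxy for the cut only if a small loss can be converted into a good partition. \citet{prcut} give such a conversion for the PRCut loss $\cL(P)$. They sample the labels independently from the assignment matrix $P$, compute the expected ratio-cut, and bound it by $e^2\cL(P)$. \citet{hcut} gives tighter bounds on this expectation and extends them to general vertex sizes.

Independent sampling has two limitations that sharper estimates cannot remove. First, it can leave clusters empty. Its expected cut tends to zero as $P$ collapses to one cluster, so a bound on that expectation does not certify a good partition into $k$ parts. Second, even for almost disjoint soft clusters, the exact expectation can approach twice the loss. With general vertex sizes it can exceed the loss by any factor.

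In this paper, we change the law of the labels. We weight each labeling by the product of its cluster volumes, which excludes empty clusters and cancels the denominators of the objective. The resulting random partition $\cC$ has cost
\[
\E\, R(\cC)\le \frac{2}{1+\sqrt{1-4\kappa}}\;\cL(P)\qquad(\kappa\le 1/4),
\]
where $\kappa$ measures the overlap between the columns of $P$. For the ratio-cut, $\kappa$ is at most the reciprocal of the smallest expected cluster size. We prove that this function of $\kappa$ and the threshold $1/4$ are optimal among all roundings, efficient or not. As a consequence, a corrected PRCut loss is an exact continuous relaxation of the $k$-way problem.

\section{BACKGROUND}

Let $W$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal, with degrees $d_i=\sum_jW_{ij}$ and $D=\operatorname{diag}(d)$. Each vertex has a size $s_i>0$, and $2\le k\le n$. A \emph{labeling} $\cC=(C_1,\dots,C_k)$ places every vertex in one cluster. We write $a_{i\ell}$ for the indicator of $i\in C_\ell$, and set
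\[
V_\ell=\sum_i s_ia_{i\ell},\qquad
\cut(C_\ell)=\sum_{i<j}W_{ij}(a_{i\ell}-a_{j\ell})^2,\qquad
R(\cC)=\sum_{\ell:\,C_\ell\neq\emptyset}\frac{\cut(C_\ell)}{V_\ell}.
\]
Up to a conventional factor $1/2$, $R$ is the ratio-cut when $s_i=1$ and the normalized cut when $s_i=d_i$. A \emph{$k$-partition} is a labeling with no empty cluster, and $\OPT_k$ is the minimum of $R$ over $k$-partitions.

An \emph{assignment matrix} $P\in[0,1]^{n\times k}$ has unit row sums and no zero column. Put
\[
\sigma_{ij\ell}=P_{i\ell}+P_{j\ell}-2P_{i\ell}P_{j\ell},\qquad
c_\ell=\sum_{i<j}W_{ij}\sigma_{ij\ell},\qquad
m_\ell=\sum_is_iP_{i\ell},\qquad
\cL(P)=\sum_{\ell=1}^k\frac{c_\ell}{m_\ell}.
\]
Let $\Pr_P$ and $\E_P$ refer to independent labels drawn from the rows of $P$. Then $c_\ell=\E_P\cut(C_\ell)$ and $m_\ell=\E_PV_\ell$. For unit sizes, the expectation formula and upper bound of \citet{prcut} read
\begin{equation}\label{eq:prcut}
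\E_PR(\cC)=\sum_\ell\sum_{i<j}W_{ij}\sigma_{ij\ell}\int_0^1\prod_{v\ne i,j}(1-P_{v\ell}t)\,dt\;\le\; e^2\cL(P).
\end{equation}

\section{RELATED WORK}

The closest work is \citet{hcut}, which bounds $\E_PR$ by hypergeometric envelopes and lists dependent assignments as an open direction. Its Proposition~1 restates \eqref{eq:prcut} with a constant equal to $2$ in our normalization, so we do not claim that constant for independent labels. Section~\ref{sec:examples} shows that our bound can be smaller than $\E_PR$ itself, and hence than every envelope for it.

With $s_i=d_i$, the function $\cL$ is the soft normalized-cut loss of \citet{tang} and \citet{nazi}. For two clusters, \citet{khetan} use a probabilistic argument to compare a related fractional Cheeger constant with the ordinary one. \citet{rangapuram} study relaxations based on total variation. Their exactness statement for general $k$ imposes membership constraints that force every row to be binary, and they show that simplex constraints alone can give solutions that do not round to $k$ clusters.

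Several of our tools come from elsewhere. Weighting by a determinant to cancel a denominator is the idea behind volume sampling \citep{deshpande}. The description of such a law as a few dependent points together with independent ones appears in \citet{derezinski}. Here $\prod_\ell V_\ell$ is the determinant of the weighted Gram matrix of the cluster indicators. Lemma~\ref{lem:ratio} is a weighted form of the local-lemma-type induction of \citet{rosenfeld} and \citet{wanless}, which gives a threshold $1/4$ for independent transversals. Our lower bound adapts the recursive construction with which \citet{groenland} proved that threshold optimal. Theorem~\ref{thm:ncut} uses the diagonal shift from kernel $k$-means \citep{dhillon}. The main new step is Lemma~\ref{lem:pair}, which bounds the cut under the weighted law by the original numerators $c_\ell$ with no loss in the constant.

\section{PROPOSED METHOD}

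Normalize each soft cluster to a probability vector $q_{i\ell}=s_iP_{i\ell}/m_\ell$, and define the \emph{overlaps}
\[
K_{ab}=\sum_iq_{ia}q_{ib}\quad(a\neq b),\qquad \kappa(P)=\max_a\sum_{b\ne a}K_{ab}.
\]
Let $r_1,\dots,r_k$ be independent vertices with $\Pr(r_\ell=i)=q_{i\ell}$, so that $K_{ab}=\Pr(r_a=r_b)$. For $T\subseteq[k]=\{1,\dots,k\}$, let $\zeta(T)$ be the probability that the vertices $r_\ell$, $\ell\in T$, are distinct. In particular, $\zeta(\emptyset)=1$.

\begin{algorithm}[h]
\caption{Anchored rounding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sizes $s$ and an assignment matrix $P$ with $\zeta([k])>0$.
\STATE Draw anchors $r_1,\dots,r_k$ as above, conditioned on being distinct.
\STATE Place $r_\ell$ in $C_\ell$ for every $\ell$.
\STATE Label every other vertex $i$ independently according to the row $P_{i,:}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} does not use $W$ and always returns a $k$-partition. It can be coupled with independent sampling so that at most $k$ labels differ. We denote its law by $\Pr_\star$ and its expectation by $\E_\star$. The first step is to identify this law. Proofs for the upper bound are in Appendix~\ref{app:upper}.

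\begin{lemma}[Law of the anchored labels]\label{lem:law}
For every $T\subseteq[k]$, we have $\E_P\prod_{\ell\in T}V_\ell=\zeta(T)\prod_{\ell\in T}m_\ell$. If $\zeta([k])>0$, then
\[
{\Pr}_\star(\cC)={\Pr}_P(\cC)\,\frac{\prod_\ell V_\ell(\cC)}{\E_P\prod_\ell V_\ell}.
\]
\end{lemma}

After this change of law, the denominator $V_\ell$ is replaced by the product of the other volumes. That product is correlated with the event that an edge is cut. The next lemma shows that the covariances have a nonpositive sum over the clusters.

\begin{lemma}[Pair inequality]\label{lem:pair}
For all vertices $i\ne j$,
\[
\sum_{\ell}\E_P\Big[(a_{i\ell}-a_{j\ell})^2\prod_{h\ne\ell}V_h\Big]
\le\sum_\ell\sigma_{ij\ell}\,\E_P\Big[\prod_{h\ne\ell}V_h\Big],
\]
with equality when $k=2$.
\end{lemma}

Together, the two lemmas give the counterpart of the expectation formula in \eqref{eq:prcut}.

\begin{theorem}[Anchored expectation]\label{thm:exp}
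If $\zeta([k])>0$, then
\[
\E_\star R(\cC)\le U(P):=\sum_{\ell=1}^k\frac{c_\ell}{m_\ell}\cdot\frac{\zeta([k]\setminus\{\ell\})}{\zeta([k])}.
\]
For $k=2$, equality holds and $\E_\star R(\cC)=\cL(P)/(1-\kappa(P))$.
\end{theorem}

\subsection{Upper bound on the expected cut}

The probabilities $\zeta(T)$ are permanents of rectangular matrices. Their ratios can be bounded using only the overlaps.

\begin{lemma}[Ratio bound]\label{lem:ratio}
Suppose that $z_1,\dots,z_k>0$ satisfy
\begin{equation}\label{eq:z}
z_a+\sum_{b\ne a}\frac{K_{ab}}{z_b}\le1\qquad\text{for all }a.
\end{equation}
Then $\zeta(T\cup\{a\})\ge z_a\zeta(T)$ whenever $a\notin T$. In particular, $\zeta([k])>0$.
\end{lemma}

For $0\le\kappa\le1/4$, define
\[
\Gamma(\kappa)=\frac{2}{1+\sqrt{1-4\kappa}}=1+\kappa+2\kappa^2+\cdots.
\]
It satisfies $\Gamma\le2$ and $\Gamma=1+\kappa\Gamma^2\le1+4\kappa$. We can now state the main result.

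\begin{theorem}[Cut upper bound]\label{thm:main}
For any graph, sizes and assignment matrix, \eqref{eq:z} implies $\E_\star R(\cC)\le\sum_\ell c_\ell/(z_\ell m_\ell)$. In particular, if $\kappa(P)\le1/4$, then
\[
\OPT_k\le\E_\star R(\cC)\le\Gamma(\kappa(P))\,\cL(P).
\]
\end{theorem}

\begin{corollary}[Large clusters]\label{cor:large}
Let $m=\min_\ell m_\ell/\max_is_i$. Then $\kappa(P)\le1/m$. If $m\ge4$, then
\[
\E_\star R(\cC)\le\Big(1+\frac1{m-3}\Big)\cL(P).
\]
\end{corollary}

The matching lower bound, proved in Appendix~\ref{app:lower}, concerns $\OPT_k$ and so applies to every rounding. The number of clusters in the construction is allowed to grow.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] If $0<\kappa\le1/4$ and $0<C<\Gamma(\kappa)$, there are a graph with unit sizes, an integer $k$ and an assignment matrix $P$ with $\kappa(P)\le\kappa$ and $\min_\ell m_\ell\ge1-\delta$ such that $\OPT_k>C\cL(P)$.
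\item[(ii)] If $\kappa>1/4$, there is such an instance with $\cL(P)=0<\OPT_k$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
The loss can underestimate the cut because several soft clusters count the same vertices toward their volumes. The quantity $z_\ell m_\ell$ is the volume that cluster $\ell$ can rely on after this competition. For unit sizes and balanced columns, Corollary~\ref{cor:large} gives the constant $1+k/(n-3k)$. This is below $1.0002$ for $(n,k)=(60000,10)$ and below $1.0021$ for $(n,k)=(50000,100)$, whereas $e^2\approx7.39$.

\subsection{Regularization}

PRCut prevents collapse with a Kullback--Leibler penalty that favors equal cluster sizes. The factor $\Gamma(\kappa(P))$ gives an alternative that has no tuning parameter and equals one on every $k$-partition, balanced or not.

\begin{corollary}[Exact relaxation]\label{cor:exact}
For every graph, all sizes and all $2\le k\le n$,
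\[
\min_{P:\ \kappa(P)\le1/4}\Gamma(\kappa(P))\,\cL(P)=\min_{P:\ \zeta([k])>0}U(P)=\OPT_k.
\]
Applied to any minimizer of either problem, Algorithm~\ref{alg} returns an optimal partition with probability one.
\end{corollary}

Both problems are nonconvex, and we make no claim about finding their global minima.

\subsection{Assignments with large overlap}

By Theorem~\ref{thm:lower}, a guarantee beyond $\kappa=1/4$ needs some other hypothesis. For the ratio-cut, it suffices that every expected cluster size is at least one. Part~(ii) of that theorem shows that one cannot be replaced by a smaller number. The next two results are proved in Appendix~\ref{app:large}.

\begin{theorem}[Ratio-cut]\label{thm:rcut}
Let $s_i=1$, and suppose that $m_\ell\ge1$ for all $\ell$. In polynomial time one can sample a $k$-partition with marginals $P$ such that
\[
\E\frac{\cut(C_\ell)}{|C_\ell|}\le\frac94\cdot\frac{c_\ell}{m_\ell}\qquad\text{for every }\ell.
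\]
The constant improves to $2$ for each $\ell$ for which $m_\ell$ is an integer.
\end{theorem}

For the normalized cut, we need no assumption on $P$ or on the dependence between the labels.

\begin{theorem}[Normalized cut]\label{thm:ncut}
Let $s_i=d_i>0$, and let $\lambda\le2$ be the largest eigenvalue of $I-D^{-1/2}WD^{-1/2}$. Take any random labeling with marginals $P$, and split its clusters in any way until exactly $k$ are nonempty. The resulting partition $\cC'$ satisfies
\[
\E R(\cC')\le\lambda\,\cL(P).
\]
Moreover, a $k$-partition of cost at most $2\cL(P)$ can be found deterministically with $O(k(n+|E|))$ arithmetic operations, where $|E|$ is the number of edges.
\end{theorem}

\subsection{Computational footprint}

The value $\kappa(P)$ costs $O(nk)$ operations, since $\sum_{b\ne a}K_{ab}=\sum_iq_{ia}(\sum_bq_{ib}-q_{ia})$. The anchors can be drawn exactly by rejection. When $\kappa=\kappa(P)\le1/4$, Lemma~\ref{lem:ratio} with $z_a=1/\Gamma(\kappa)$ bounds the expected number of trials by $\Gamma(\kappa)^k\le e^{4k\kappa}$. For unit sizes and balanced columns with $n\ge4k$ and $k=O(\sqrt n)$, the whole rounding therefore takes expected time $O(nk)$. For any rational instance with $\zeta([k])>0$, Appendix~\ref{app:sampling} finds a $k$-partition of cost at most $(1+\varepsilon)U(P)$ in randomized time polynomial in the input length and $1/\varepsilon$.

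\section{EXAMPLES}\label{sec:examples}

We report no experiments. The following instances can be evaluated exactly.

\paragraph{Independent labels lose a factor of two.}
Use unit sizes and $k=2$. Join two vertices by a unit edge and give both the row $(1-\varepsilon,\varepsilon)$. Add $N$ isolated vertices with row $(0,1)$. With $\sigma=2\varepsilon(1-\varepsilon)$,
\[
\E_PR=\sigma\Big(1+\frac1{N+1}\Big),\qquad
\cL(P)=\sigma\Big(\frac1{2-2\varepsilon}+\frac1{N+2\varepsilon}\Big),\qquad
\kappa(P)=\frac{\varepsilon}{N+2\varepsilon}.
\]
As $\varepsilon\to0$ and $N\to\infty$, we have $\E_PR/\cL\to2$, while $\E_\star R/\cL\to1$ by Theorem~\ref{thm:exp}.

\paragraph{With general sizes they lose an unbounded factor.}
Take three vertices with sizes $1,M,M^2$ and rows $(1,0),(\frac12,\frac12),(0,1)$, where $M\ge1$. Join the first two by a unit edge. Then $\E_PR\ge1/2$, $\cL(P)\le2/M$ and $\kappa(P)\le1/(2M)$. The bound of Theorem~\ref{thm:main} is thus $O(1/M)$, while every upper bound on $\E_PR$ is at least $1/2$.

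\paragraph{Disjoint cliques.}
Take $k-1$ disjoint complete graphs on $N\ge2$ vertices, with unit sizes. Share one of them uniformly between two clusters, and give each of the others its own cluster. Then $\cL(P)=N-1$, $\kappa(P)=1/N$ and $\min_\ell m_\ell=N/2$. The ratio-cut of a $k$-partition is the trace of $D-W$ on the span of its indicators. It is therefore at least the sum of the $k$ smallest eigenvalues of $D-W$, which is $N$. Hence
\[
\frac{\OPT_k}{\cL(P)}\ge\frac N{N-1}=\frac1{1-\kappa(P)}.
\]
So the first-order term of $\Gamma$ is necessary for every fixed $k$, even with large clusters. Likewise, $1/(m-3)$ in Corollary~\ref{cor:large} cannot be lowered below $1/(2m-1)$ at $m=N/2$. The graph is regular, so the same ratio holds for the normalized cut, where $\lambda=N/(N-1)$. Thus Theorem~\ref{thm:ncut} is tight on these graphs. Taking $N=2$ shows that the constant $2$ is optimal for every $k$, both in Theorem~\ref{thm:ncut} and in the integer case of Theorem~\ref{thm:rcut}.

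\section{Conclusion and future work}

We have determined the worst-case cost of rounding the PRCut loss to $k$ nonempty clusters as a function of the overlap. It is $2/(1+\sqrt{1-4\kappa})$ up to $\kappa=1/4$, and infinite beyond.

The best constant as a function of the smallest expected cluster size $m$ remains open. For the ratio-cut with $m\ge1$, we only locate it between $2$ and $9/4$. For large $m$ it is $1+\Theta(1/m)$, with the coefficient of $1/m$ between $1/2$ and $1$. It also remains to test the corrected loss in the training of clustering networks.

\begin{thebibliography}{99}
\bibitem[Derezi\'nski et~al.(2022)]{derezinski} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for random design regression. \emph{JMLR}, 2022.
\bibitem[Deshpande et~al.(2006)]{deshpande} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.
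\bibitem[Dhillon et~al.(2007)]{dhillon} I.~S. Dhillon, Y.~Guan, and B.~Kulis. Weighted graph cuts without eigenvectors: a multilevel approach. \emph{IEEE TPAMI}, 2007.
\bibitem[Gandhi et~al.(2006)]{gandhi} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{J. ACM}, 2006.
\bibitem[Ghriss(2026)]{hcut} A.~Ghriss. Beyond spectral clustering: probabilistic cuts for differentiable graph partitioning. \emph{AISTATS}, 2026. arXiv:2511.02272.
\bibitem[Ghriss and Monteleoni(2025)]{prcut} A.~Ghriss and C.~Monteleoni. Deep clustering via probabilistic ratio-cut optimization. \emph{AISTATS}, 2025. arXiv:2502.03405.
\bibitem[Groenland et~al.(2023)]{groenland} C.~Groenland, T.~Kaiser, O.~Treffers, and M.~Wales. Graphs of low average degree without independent transversals. \emph{J. Graph Theory}, 2023. arXiv:2106.15175.
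\bibitem[Jerrum et~al.(2004)]{jsv} M.~Jerrum, A.~Sinclair, and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, 2004.
\bibitem[Khetan and Mj(2018)]{khetan} A.~Khetan and M.~Mj. Cheeger inequalities for graph limits. arXiv:1807.02225, 2018.
\bibitem[Nazi et~al.(2019)]{nazi} A.~Nazi, W.~Hang, A.~Goldie, S.~Ravi, and A.~Mirhoseini. Generalized clustering by learning to optimize expected normalized cuts. arXiv:1910.07623, 2019.
\bibitem[Rangapuram et~al.(2014)]{rangapuram} S.~S. Rangapuram, P.~K. Mudrakarta, and M.~Hein. Tight continuous relaxation of the balanced $k$-cut problem. \emph{NIPS}, 2014.
\bibitem[Rosenfeld(2020)]{rosenfeld} M.~Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. \emph{Electron. J. Combin.}, 2020.
\bibitem[Tang et~al.(2018)]{tang} M.~Tang, A.~Djelouah, F.~Perazzi, Y.~Boykov, and C.~Schroers. Normalized cut loss for weakly-supervised CNN segmentation. \emph{CVPR}, 2018.
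\bibitem[Wanless and Wood(2022)]{wanless} I.~M. Wanless and D.~R. Wood. A general framework for hypergraph coloring. \emph{SIAM J. Discrete Math.}, 2022. arXiv:2008.00775.
\end{thebibliography}

\appendix

\section{Proofs for the upper bound}\label{app:upper}

\subsection{Law of the anchored labels}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Expand $\prod_{\ell\in T}V_\ell$ as the sum of $\prod_{\ell\in T}s_{r_\ell}a_{r_\ell\ell}$ over all tuples $(r_\ell)_{\ell\in T}$. A tuple with a repeated vertex contributes zero, since a vertex has only one label. By independence, any other tuple has expectation $\prod_{\ell\in T} m_\ell q_{r_\ell\ell}$. Summing gives the first claim.

Now fix a labeling $\cC$, and let $y_i$ be the label of $i$. It can be produced only from anchors with $r_\ell\in C_\ell$ for all $\ell$, and such anchors are distinct. Therefore
\[
{\Pr}_\star(\cC)=\frac1{\zeta([k])}\sum_{r\in C_1\times\dots\times C_k}\ \prod_\ell\frac{s_{r_\ell}P_{r_\ell\ell}}{m_\ell}\prod_{i\notin\{r_1,\dots,r_k\}}P_{iy_i}
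=\frac{{\Pr}_P(\cC)\prod_\ell V_\ell}{\zeta([k])\prod_\ell m_\ell}.\qedhere
\]
\end{proof}

\subsection{Pair inequality}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
It suffices to prove the inequality conditionally on the labels of all vertices other than $i$ and $j$. Let $V'_h$ be the volume that those vertices contribute to cluster $h$. Write
\[
p_a=P_{ia},\quad p'_a=P_{ja},\quad\sigma_a=\sigma_{ija},\quad
Z_a=\prod_{h\ne a}V'_h,\quad Z_{ab}=\prod_{h\ne a,b}V'_h.
\]

Consider the random sum $\sum_\ell(a_{i\ell}-a_{j\ell})^2\prod_{h\ne\ell}V_h$. It vanishes if $i$ and $j$ have the same label. If their labels are $a$ and $b$ respectively, with $a\ne b$, it equals
\[
(V'_b+s_j)Z_{ab}+(V'_a+s_i)Z_{ab}=Z_a+Z_b+(s_i+s_j)Z_{ab}.
\]
Since $\sum_{b\ne a}(p_ap'_b+p_bp'_a)=\sigma_a$, the conditional left-hand side is
\begin{equation}\label{eq:lhs}
\sum_a\sigma_aZ_a+(s_i+s_j)\sum_{a<b}(p_ap'_b+p_bp'_a)Z_{ab}.
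\end{equation}

On the right-hand side, expand $\prod_{h\ne a}(V'_h+s_ia_{ih}+s_ja_{jh})$ and drop the nonnegative terms of degree at least two in the indicators. The conditional right-hand side is then at least
\begin{equation}\label{eq:rhs}
\sum_a\sigma_aZ_a+\sum_{a<b}\big[\sigma_a(s_ip_b+s_jp'_b)+\sigma_b(s_ip_a+s_jp'_a)\big]Z_{ab}.
\end{equation}
Substituting $\sigma_a=p_a+p'_a-2p_ap'_a$ gives
\[
\sigma_ap_b+\sigma_bp_a-p_ap'_b-p_bp'_a=2p_ap_b(1-p'_a-p'_b),
\]
and the same identity holds with $p$ and $p'$ exchanged. Hence \eqref{eq:rhs} minus \eqref{eq:lhs} equals
\[
2\sum_{a<b}\big[s_ip_ap_b(1-p'_a-p'_b)+s_jp'_ap'_b(1-p_a-p_b)\big]Z_{ab}\ge0.
\]
When $k=2$, no term was dropped and this difference is zero.
\end{proof}

\subsection{Anchored expectation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Every labeling satisfies $R(\cC)\prod_\ell V_\ell=\sum_\ell\cut(C_\ell)\prod_{h\ne\ell}V_h$. This includes labelings with an empty cluster, for which both sides vanish. Apply Lemma~\ref{lem:law}, and then sum Lemma~\ref{lem:pair} with weights $W_{ij}$:
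\[
\E_\star R(\cC)=\frac{\sum_\ell\E_P\big[\cut(C_\ell)\prod_{h\ne\ell}V_h\big]}{\E_P\prod_hV_h}
\le\sum_\ell c_\ell\,\frac{\E_P\prod_{h\ne\ell}V_h}{\E_P\prod_hV_h}=U(P).
\]
For $k=2$ the inequality is an equality, $\zeta(\{1\})=\zeta(\{2\})=1$, and $\zeta([2])=1-\kappa(P)$.
\end{proof}

\subsection{Ratio bound}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
We use induction on $|T|$. For $T=\emptyset$ the claim is $1\ge z_a$, which follows from \eqref{eq:z}.

Suppose that the vertices indexed by $T$ are distinct and those indexed by $T\cup\{a\}$ are not. Then for some $b\in T$ we have $r_a=r_b$, and the vertices indexed by $T\setminus\{b\}$ are distinct. For fixed $b$, these two events are independent. A union bound and the induction hypothesis give
\[
\zeta(T)-\zeta(T\cup\{a\})\le\sum_{b\in T}K_{ab}\,\zeta(T\setminus\{b\})
\le\zeta(T)\sum_{b\in T}\frac{K_{ab}}{z_b}\le(1-z_a)\zeta(T).\qedhere
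\]
\end{proof}

\subsection{Objective upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:ratio} gives $\zeta([k]\setminus\{\ell\})/\zeta([k])\le1/z_\ell$, so the first claim follows from Theorem~\ref{thm:exp}. A constant vector $z_a=z>0$ satisfies \eqref{eq:z} whenever $z(1-z)\ge\kappa(P)$. For the second claim, take $z=1/\Gamma(\kappa(P))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Since $q_{ib}\le P_{ib}/m$, we have $\sum_{b\ne a}K_{ab}\le\sum_iq_{ia}/m=1/m$. For $m\ge4$, the number $z=(m-3)/(m-2)$ satisfies $z(1-z)=(m-3)/(m-2)^2\ge1/m$. Apply Theorem~\ref{thm:main} with this constant vector.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Both objectives are at least $\OPT_k$, by Theorems~\ref{thm:exp} and~\ref{thm:main}. At the indicator matrix of an optimal partition we have $\kappa=0$, $\zeta\equiv1$ and $\cL=\OPT_k$, so both minima equal $\OPT_k$. At any minimizer, every output costs at least $\OPT_k$, and the expected cost is at most $\OPT_k$.
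\end{proof}

\subsection{Sampling in polynomial time}\label{app:sampling}

The permanent of a nonnegative square matrix has a fully polynomial randomized approximation scheme \citep{jsv}. The anchors have probability proportional to $\prod_\ell q_{r_\ell\ell}$ on tuples of distinct vertices. After fixing some anchors, delete their rows and columns from $q$ and append $n-k$ columns of ones. The permanent of this square matrix is $(n-k)!$ times the total weight of the choices for the remaining anchors.

We draw the anchors one at a time, using estimates of these permanents with relative error $O(\varepsilon/k)$ and total failure probability $O(\varepsilon)$. With suitable constants, this implements Algorithm~\ref{alg} within total variation distance $\varepsilon/4$, for any $0<\varepsilon\le1$. By Markov's inequality, an exact sample costs at most $(1+\varepsilon)U(P)$ with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. An approximate sample does so with probability at least $\varepsilon/4$. The best of $\lceil4/\varepsilon\rceil$ runs therefore succeeds with probability at least $1-1/e$.

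\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<\eta<\kappa$. Set $x_0=1$ and, as long as $x_t>0$, set $x_{t+1}=\max\{0,1-\eta/x_t\}$. Then $x_t\in[0,1]$ and
\begin{equation}\label{eq:rec}
x_t(1-x_{t+1})\le\eta.
\end{equation}
Let $H\ge1$ be an index for which $x_H$ is defined. We choose $\eta$ and $H$ at the end.

\emph{The assignment matrix.}
Take a complete $\Delta$-ary rooted tree of height $H$, with leaves at height $0$, and let $k-1$ be its number of nodes. The vertices of our graph are these nodes and $N$ further vertices. There is one cluster for each node, and one background cluster.

Let $\mu=\Delta/(\Delta+1)$. The cluster of a node $u$ at height $t$ has entry $\mu x_t$ at $u$, entry $\mu(1-x_t)/\Delta$ at each child of $u$, and zero elsewhere. Its expected size is $\mu$. This also holds for leaves, since $x_0=1$. These entries use at most $\mu(1+1/\Delta)=1$ of any row. The background cluster receives the rest of every row, so its expected size is at least $N$.

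\emph{The overlap.}
The clusters of two nodes overlap only if one node is the parent of the other. If the child has height $t$, their overlap is $x_t(1-x_{t+1})/\Delta\le\eta/\Delta$, by \eqref{eq:rec}. The background overlaps each other cluster by at most $1/N$. Thus
\[
\kappa(P)\le\max\Big\{\eta\Big(1+\frac1\Delta\Big)+\frac1N,\ \frac{k-1}N\Big\}.
\]
Choose $\Delta$ so that $\eta(1+1/\Delta)<\kappa$ and $\mu\ge1-\delta$. Then $\kappa(P)\le\kappa$ for all sufficiently large $N$. We also require $N\ge2k$.

\emph{The graph.}
Place a unit-weight clique on the $N$ further vertices, and join one of them to the root by a unit edge. There are no other edges. Only the edge at the root contributes to the loss. It contributes $x_H$ through the root's cluster and at most $x_H/N$ through the background, so
\[
\cL(P)\le x_H(1+1/N).
\]

On the other hand, $\OPT_k\ge1$. If a $k$-partition splits the clique, some cluster contains $j$ clique vertices with $1\le j\le N/2$. Its cut is at least $jN/2$ and its size is at most $j+k-1\le jk$, so it costs at least $N/(2k)\ge1$. If the clique lies in one cluster, the other $k-1$ clusters must be the singletons of the $k-1$ nodes. The singleton of the root then costs $1$.

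\emph{The parameters.}
For (i), choose $\eta<\kappa$ with $\Gamma(\eta)>C$. The map $x\mapsto1-\eta/x$ is increasing on $(0,\infty)$, its largest fixed point is $1/\Gamma(\eta)<x_0$, and $x_1<x_0$. Hence $x_t$ decreases to $1/\Gamma(\eta)$. Choose $H$ with $Cx_H<1$, then $\Delta$ as above, and then $N$ large enough that also $Cx_H(1+1/N)<1$.

For (ii), choose $1/4<\eta<\kappa$. For all $x>0$ we have $x-(1-\eta/x)\ge2\sqrt\eta-1>0$. The sequence therefore reaches $x_H=0$ for some $H$, and then $\cL(P)=0$.
\end{proof}

Disconnectedness is not the cause of these gaps. Adding a small weight to every pair leaves $\kappa(P)$ unchanged, does not decrease $\OPT_k$, and changes $\cL(P)$ arbitrarily little.

\section{Proofs for large overlap}\label{app:large}

\subsection{Ratio-cut}

\begin{proof}[Proof of Theorem~\ref{thm:rcut}]
Given a matrix with entries in $[0,1]$, the dependent rounding of \citet{gandhi} samples in polynomial time a binary matrix with that expectation, in which every row sum and column sum is the floor or the ceiling of its original value. Applied to $P$, it gives a $k$-partition with marginals $P$.

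Fix $\ell$ and $i\ne j$, and write $m=m_\ell$ and $t=\lfloor m\rfloor\ge1$. Let
\[
X=(a_{i\ell}-a_{j\ell})^2,\qquad \theta=\Pr(X=1),\qquad u=\Pr(X=1,\ |C_\ell|=t).
\]
With $\tau=P_{i\ell}+P_{j\ell}$, we have $\theta\le\min\{\tau,2-\tau\}\le1$. Therefore
\begin{equation}\label{eq:theta}
\theta(2-\theta)\le\tau(2-\tau)=2\sigma_{ij\ell}-(P_{i\ell}-P_{j\ell})^2\le2\sigma_{ij\ell}.
\end{equation}
If $m$ is an integer, then $m\,\E[X/|C_\ell|]=\theta\le2\sigma_{ij\ell}$.

In general, $u\le\theta$ and $u\le\Pr(|C_\ell|=t)=t+1-m$. Thus
\[
m\,\E\frac X{|C_\ell|}\le\frac{(t+1-u)(t\theta+u)}{t(t+1)}
=\theta+\frac{u(1-\theta)}{t+1}+\frac{u(1-u)}{t(t+1)}
\le\theta+\frac{\theta(1-\theta)}2+\frac{u(1-u)}2.
\]
We claim that $u(1-u)\le\theta(1-\theta)+\theta(2-\theta)/4$. For $\theta\le1/2$, this follows from $u\le\theta$. On $[1/2,1]$ the right-hand side is concave and at least $1/4$ at both endpoints, so the claim holds there too. By the claim and \eqref{eq:theta},
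\[
m\,\E\frac X{|C_\ell|}\le\frac98\,\theta(2-\theta)\le\frac94\,\sigma_{ij\ell}.
\]
Multiply by $W_{ij}/m$ and sum over pairs.
\end{proof}

\subsection{Normalized cut}

\begin{proof}[Proof of Theorem~\ref{thm:ncut}]
The matrix $B=\lambda D-(D-W)$ is positive semidefinite. Also $\lambda\ge1$, because the normalized Laplacian has trace $n$. For $x\ge0$, put $F(x)=x^\top Bx/d^\top x$, with $F(0)=0$. For any vector $u$, expanding $(x-(d^\top x)u)^\top B(x-(d^\top x)u)\ge0$ gives
\begin{equation}\label{eq:lin}
F(x)\ge\langle g(u),x\rangle,\qquad g(u)=2Bu-(u^\top Bu)\,d,
\end{equation}
with equality if $x=0$ or $u=x/d^\top x$. So $F$ is a supremum of linear functions, and is convex and subadditive.

Let $a_\ell$ be the indicator vectors of the initial labeling. A $k$-partition $\cC'$ has cost $k\lambda-\sum_\ell F(\mathbf 1_{C'_\ell})$. If it refines the labeling, subadditivity gives $R(\cC')\le k\lambda-\sum_\ell F(a_\ell)$. Let $p_\ell=P_{:,\ell}$. By Jensen's inequality,
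\begin{equation}\label{eq:jensen}
\E R(\cC')\le\sum_\ell\big(\lambda-F(p_\ell)\big)
=\sum_\ell\frac{p_\ell^\top(D-W)p_\ell+\lambda\sum_id_iP_{i\ell}(1-P_{i\ell})}{m_\ell}.
\end{equation}
Since $c_\ell=p_\ell^\top(D-W)p_\ell+\sum_id_iP_{i\ell}(1-P_{i\ell})$ and $\lambda\ge1$, this is at most $\lambda\cL(P)$.

For the deterministic claim, use $2$ in place of $\lambda$, so that $B=D+W$. Compute $g_\ell=g(p_\ell/m_\ell)$, and give vertex $i$ a label that maximizes $(g_\ell)_i$. By \eqref{eq:lin},
\[
\sum_\ell F(a_\ell)\ge\sum_i\max_\ell\,(g_\ell)_i\ge\sum_\ell\langle g_\ell,p_\ell\rangle=\sum_\ell F(p_\ell).
\]
After splitting off singletons until $k$ clusters are nonempty, \eqref{eq:jensen} therefore holds without the expectation. The work is dominated by $k$ products with $B$.
\end{proof}

\end{document}
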